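# The Exact Recovery Threshold of REAPER and the Exact Rate of Continuous Iteratively Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the convex relaxation REAPER recovers a linear model, and how fast continuous iteratively reweighted least squares (CIRLS) finds it. Both questions are answered by one number $\rho$ attached to the data. Recovery holds if $\rho<1$ and fails if $\rho>1$. With smoothing parameters $\eta^k\to0$, CIRLS solves the unsmoothed relaxation on every data set, and for $\rho<1$ it converges from every starting point with linear rate exactly $\max\{\rho,\eta\}$. For the Haystack model we compute $\rho$ asymptotically in closed form. This gives the sharp phase transition of REAPER, with or without rounding, and the convergence rate throughout the recovery region.

## Keywords

Linear Models, Convex Relaxation, Phase Transition, Iteratively Reweighted Least Squares, Robust Subspace Recovery

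## 1. Introduction

Fitting a $d$-dimensional subspace to a finite data set $\chi=\{x_i\}\subset\mathbb R^D$ is a basic task in data analysis. Principal component analysis minimizes the sum of squared distances, and a few outliers can ruin it. A more robust formulation is

$$\min\ F(\Pi):=\sum_i\|x_i-\Pi x_i\|\quad\text{subject to}\quad \Pi\text{ is an orthoprojector and }\operatorname{tr}\Pi=d. \tag{1}$$

Because (1) is not convex, Lerman, McCoy, Tropp and Zhang [1] introduced the relaxation REAPER,

$$\min\ F(P)\quad\text{subject to}\quad 0\preceq P\preceq I\text{ and }\operatorname{tr}P=d. \tag{2}$$

A minimizer is *rounded* to a linear model by taking the span of $d$ leading eigenvectors.

The first question about (2) is when it recovers the true subspace $L$. The standard test case is the Haystack model [1]. It consists of $N_{in}$ inliers with law $N(0,\sigma_{in}^2\Pi_L/d)$ and $N_{out}$ outliers with law $N(0,\sigma_{out}^2I/D)$, all independent. For $d\le(D-1)/2$, a sufficient condition of the form $N_{in}/d\ge C_1+C_2(\sigma_{out}/\sigma_{in})(N_{out}/D+1)$ is proved in [1]. The experiments there show a phase transition, which that condition does not locate. A sharp transition was recently obtained for a different method, Tyler's M-estimator [2].

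The second question is how fast reweighted least squares solves (2). With a fixed smoothing parameter $\delta$, the iteration reaches the optimal value up to $\delta|\chi|/2$, and linear convergence is observed [1]. General sublinear bounds for fixed smoothing are given in [3]. Luo and Ye [4] proposed CIRLS, which uses the parameters $\eta^k+\delta$. They proved the same error bound for its limit points when $\chi$ spans $\mathbb R^D$, and reported fewer iterations. Their proof needs $\delta>0$ and gives no rate. The difficulty at $\delta=0$ is that a residual may approach zero when it should not [5]. Linear convergence with adaptive smoothing is known under sufficient conditions for sparse recovery [6] [7] and for the nonconvex problem (1) [8].

In this paper we answer both questions. Let $L$ be a $d$-dimensional subspace and $\Pi_\perp=I-\Pi_L$. The data points in $L$ are the inliers and the others are the outliers. Suppose that the inliers span $L$ and that there is at least one outlier. Define

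$$A=\sum_{\rm out}\frac{\Pi_\perp x_ix_i^{\mathrm T}\Pi_\perp}{\|\Pi_\perp x_i\|},\qquad B=\sum_{\rm out}\frac{\Pi_\perp x_ix_i^{\mathrm T}\Pi_L}{\|\Pi_\perp x_i\|},\qquad H_L=\|A\|\,\Pi_L-B, \tag{3}$$

$$\rho=\min\Big\{\max_i\|v_i\|:\ \sum_{\rm in}v_ix_i^{\mathrm T}=H_L\Big\}. \tag{4}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. We show that recovery changes to failure at $\rho=1$, and that for $\rho<1$ the rate of CIRLS with $\delta=0$ is exactly $\max\{\rho,\eta\}$. For the Haystack model we prove that $\rho$ is asymptotic to

$$\rho_0=\frac{\sigma_{out}}{\sigma_{in}}\cdot\frac{d}{\kappa_d\sqrt{N_{in}(N_{in}-d)}}\left(\frac{\kappa_m^2\big(\sqrt{N_{out}}+\sqrt m\big)^4}{Dm}+\frac{N_{out}}{D}\right)^{1/2}, \tag{5}$$

where $m=D-d$ and $\kappa_j=\mathbb E\|g\|/\sqrt j\in[\sqrt{2/\pi},1]$ for $g\sim N(0,I_j)$. This one formula covers fixed and growing $d$, fixed and growing codimension, and any ratio of outliers to dimension.

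The paper is arranged as follows. Section 2 states the algorithm and its basic properties. Section 3 proves convergence, the recovery criterion and the exact rate. Section 4 establishes the phase transition, and Section 5 concludes.

## 2. The CIRLS Algorithm

Throughout, $1\le d<D$ and $\dim\operatorname{span}\chi>d$, since otherwise (1) is trivial. A matrix is *feasible* if it satisfies the constraints of (2). We study the algorithm of [4] with $\delta=0$ and an arbitrary start. Our $w_i$ are the reciprocals of the weights used there.

**Algorithm 1** (CIRLS with vanishing smoothing). Choose $0<\eta<1$, $\delta_0>0$ and $w_i^0>0$. For $k=0,1,2,\dots$ set

$$P^{(k)}=\operatorname*{arg\,min}_{P\text{ feasible}}\sum_i\frac{\|x_i-Px_i\|^2}{w_i^k},\qquad w_i^{k+1}=\max\big\{\delta_0\eta^{k+1},\ \|x_i-P^{(k)}x_i\|\big\}. \tag{6}$$

After rescaling the data and the $w_i$, we may take $\delta_0=1$. We consider $k\ge1$, so that $w_i^k\ge\eta^k$. Put

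$$u_i^k=\frac{x_i-P^{(k)}x_i}{w_i^k},\qquad G_k=\sum_iu_i^kx_i^{\mathrm T},\qquad t_i^k=\frac{w_i^{k+1}}{w_i^k}.$$

Then $t_i^k=\max\{\|u_i^k\|,\eta^{k+1}/w_i^k\}$, and therefore

$$\|u_i^k\|\le t_i^k\le\max\{\|u_i^k\|,\eta\}. \tag{7}$$

We will also use the following fact. If $G\succeq0$, $\theta=\|G\|$ and $P$ is feasible, then

$$\langle I-P,G\rangle=\operatorname{tr}G-\theta d+\langle P,\theta I-G\rangle\ \ge\ \operatorname{tr}G-\theta d, \tag{8}$$

with equality if and only if $GP=\theta P$.

The first lemma restates the water-filling solution of the weighted problem from [1].

**Lemma 1** *The matrix $G_k$ is symmetric positive semidefinite. Its largest eigenvalue $\theta_k$ has multiplicity at least $d+1$, and $G_kP^{(k)}=\theta_kP^{(k)}$.*

*Proof.* Let $C_k=\sum_ix_ix_i^{\mathrm T}/w_i^k$ have eigenvalues $c_l$ and orthonormal eigenvectors $e_l$. Its rank exceeds $d$, so there is $\theta>0$ for which $P=\sum_{c_l>\theta}(1-\theta/c_l)e_le_l^{\mathrm T}$ has trace $d$. This sum has more than $d$ terms. The matrix $G=(I-P)C_k$ has eigenvalues $\min\{c_l,\theta\}$ and satisfies $GP=\theta P$.

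The gradient of the objective in (6) at $P$ is $-2G$, so $P$ is optimal by (8). By strict convexity any other minimizer agrees with $P$ on $\operatorname{span}\chi$. The constraints then force it to equal $P$. ∎

**Lemma 2** *The sequences $w^k$, $u^k$ and $G_k$ are bounded, and $w^{k+1}-w^k\to0$.*

*Proof.* Let $J_k=\sum_iw_i^k(1+\|u_i^k\|^2)$. Using $P^{(k)}$ as a competitor at step $k+1$, and then (7), we get

$$J_k-J_{k+1}\ge\sum_iw_i^k(1-t_i^k)\Big(1-\frac{\|u_i^k\|^2}{t_i^k}\Big)\ge\sum_iw_i^k(1-t_i^k)^2 .$$

Thus $w^k$ is bounded and its increments tend to zero. By Lemma 1 and (8),

$$\theta_k\le\operatorname{tr}G_k-\theta_kd=\sum_iw_i^k\|u_i^k\|^2\le J_1 .$$

Finally, $u_i^k=G_kC_k^{+}x_i/w_i^k$, where $C_k^+$ is the pseudoinverse. The vector $C_k^+x_i/w_i^k$ solves a weighted least squares problem on $\operatorname{span}\chi$ whose matrix and right-hand side are fixed. Such solutions are bounded uniformly over all positive weights [9]. ∎

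## 3. Convergence of the CIRLS Algorithm

We begin with the main lemma, which finds the growth rate of a group of weights. It extends two classical facts about Weiszfeld's iteration near a single data point: a nonoptimal point repels [10], and the rate at an optimal one is the length of a subgradient [11]. Here many linearly dependent residuals can vanish at different speeds, so we treat their scales one after another. Identity (10) below refines a monotonicity property known for multiplicative algorithms in optimal design [12].

Fix $x_1,\dots,x_n\in\mathbb R^D$. On the space of matrices of the form $\sum_iv_ix_i^{\mathrm T}$, define the norm

$$\gamma(H)=\min\Big\{\max_i\|v_i\|:\ \sum_iv_ix_i^{\mathrm T}=H\Big\}=\max\Big\{\langle H,Y\rangle:\ \sum_i\|Yx_i\|\le1\Big\}. \tag{9}$$

The two expressions agree by duality.

**Lemma 3** *Let $w_i^k\ge\eta^k$, and let the vectors $u_i^k$ be bounded. Suppose that*

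$$w_i^ku_i^k=Y_kx_i,\qquad w_i^{k+1}=\max\{\eta^{k+1},w_i^k\|u_i^k\|\},\qquad H_k:=\sum_iu_i^kx_i^{\mathrm T}\to H$$

*for some matrices $Y_k$. Then $\big(\sum_iw_i^k\big)^{1/k}\to\max\{\eta,\gamma(H)\}$.*

*Proof.* By (9),

$$\sum_i w_i^k\|u_i^k\|^2=\langle H_k,Y_k\rangle\le\gamma(H_k)\sum_i w_i^k\|u_i^k\| .$$

With the Cauchy–Schwarz inequality this gives $\sum w_i^k\|u_i^k\|\le\gamma(H_k)\sum w_i^k$. Hence $\sum w_i^{k+1}\le\gamma(H_k)\sum w_i^k+n\eta^{k+1}$, which proves the upper bound. Since $w_i^k\ge\eta^k$, it remains to prove the lower bound when $\gamma:=\gamma(H)>\eta$.

Let $a_1^k\ge\dots\ge a_n^k$ be the weights in decreasing order. Define $t_i^k$ as before, so that (7) holds. Call a subsequence of times $k$ *regular* if, along it,

- the orderings of the weights at times $k$ and $k+1$ are fixed;
- $u^k,u^{k+1},t^k$ converge, say to $u,u^+,t$;
- all ratios among the numbers $w_i^k,w_i^{k+1},\eta^k$ converge in $[0,\infty]$.

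Every subsequence contains a regular one. For a regular subsequence put $I_j=\{i:\lim w_i^k/a_j^k>0\}$. Let $(S_j)$ be the assertion that there is $\lambda_j>0$ with the following properties.

(a) $a_j^k/\eta^k\to\infty$.

(b) Along every regular subsequence, $u_i^+=u_i$ for $i\in I_j$, and $\|u_i\|=\lambda_j$ whenever $0<\lim w_i^k/a_j^k<\infty$.

(c) Only finitely many pairs $(I_j,(u_i)_{i\in I_j})$ arise from regular subsequences.

If $(S_1),\dots,(S_j)$ hold, then $a_l^{k+1}/a_l^k\to\lambda_l$ for $l\le j$. Indeed, weights comparable to $a_l^k$ are multiplied by $\lambda_l+o(1)$, much larger ones by factors bounded away from zero, and much smaller ones by bounded factors. In particular, $\lambda_1\ge\dots\ge\lambda_j$ and $(\sum_iw_i^k)^{1/k}\to\lambda_1$.

We claim that $(S_1)$ holds, and that $(S_1),\dots,(S_j)$ together with $\lambda_1<\gamma$ imply $(S_{j+1})$ for $j<n$. This proves the lemma. For if $\lambda_1<\gamma$, then all the $(S_j)$ hold, and any regular limit satisfies $\max_i\|u_i\|\le\lambda_1<\gamma$ and $\sum_iu_ix_i^{\mathrm T}=H$, contrary to (9).

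We prove both parts of the claim together, the first being the case $j=0$. Let $U=U^k$ index the $j$ largest weights, let $T=T^k$ be its complement, and set

$$W_k=\sum_{i\in T^k}w_i^k,\qquad \mu_k=\Big(\frac1{W_k}\sum_{i\in T^k}w_i^k\|u_i^k\|^2\Big)^{1/2}.$$

*Step 1: an identity.* Let $\tilde Y_k$ be $Y_k$ composed with the orthoprojector onto $\operatorname{span}\{x_i:i\in T\}$. Then $\tilde Y_kx_i=w_i^ku_i^k$ for $i\in T$. There are finitely many possible sets $T$, so $\|\tilde Y_k\|=O(W_k)$. By (b),

$$\sum_Tw_i^k\langle u_i^k,u_i^{k+1}-u_i^k\rangle=\langle H_{k+1}-H_k,\tilde Y_k\rangle-\sum_U\langle\tilde Y_kx_i,u_i^{k+1}-u_i^k\rangle=o(W_k).$$

Expanding the last square below and using this relation, we obtain, for bounded $c\ge0$,

$$\begin{aligned}&\sum_Tw_i^{k+1}\big(\|u_i^{k+1}\|^2-c^2\big)-c\sum_Tw_i^k\big(\|u_i^k\|^2-c^2\big)\\&\quad=c\sum_Tw_i^k(c-t_i^k)\Big(c-\frac{\|u_i^k\|^2}{t_i^k}\Big)+\sum_Tw_i^kt_i^k\Big\|u_i^{k+1}-\frac{c\,u_i^k}{t_i^k}\Big\|^2+o(W_k).\end{aligned} \tag{10}$$

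*Step 2: limits of $(\mu_k,\mu_{k+1})$.* Along a regular subsequence, let $(\mu_k,\mu_{k+1})\to(\mu,\mu^+)$ and $w_i^k/W_k\to p_i$ for $i\in T$. Put $S=\{i\in T:p_i>0\}$. Call the subsequence *separated* if $j=0$ or $a_j^k/a_{j+1}^k\to\infty$.

If it is not separated, the weights in $S$ are comparable to $a_j^k$. Then (a) and (b) give $\mu=\mu^+=\lambda_j$ and $W_{k+1}/W_k\to\mu$.

If it is separated, then $T^{k+1}=T^k$ for large $k$ in it. Suppose in addition that $\mu>0$, and that either $\mu>\eta$ or $W_k/\eta^k\to\infty$. Take $c=\mu_k$ in (10) and divide by $W_k$. The left side tends to $((\mu^+)^2-\mu^2)\sum_Sp_it_i$, and $\sum_Sp_it_i>0$.

For $i\in S$, consider the limit of $(c-t_i^k)(c-\|u_i^k\|^2/t_i^k)$. If $t_i=\|u_i\|$, it equals $(\mu-t_i)^2$. If $t_i>\|u_i\|$, then $w_i^{k+1}=\eta^{k+1}$ and $W_k/\eta^k$ is bounded along the subsequence. In that case $\mu>\eta\ge t_i$, and the limit is positive. We conclude that $\mu^+\ge\mu$, and that equality forces

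$$t_i=\|u_i\|=\mu,\qquad u_i^+=u_i\qquad(i\in S). \tag{11}$$

Call a separated subsequence *stationary* if $\mu>0$ and (11) holds. Along such a subsequence we again have $W_{k+1}/W_k\to\mu$.

For stationary subsequences, $(U,(u_i)_{i\in U},S)$ determines $\mu$ and $(u_i)_{i\in S}$. To see this, let $u',\mu'$ come from a second one with the same triple. Pair the equation $\sum_i(u_i-u_i')x_i^{\mathrm T}=0$ with a limit point of $\tilde Y_k/W_k$ along the first. This gives

$$\mu^2=\sum_Sp_i\langle u_i,u_i'\rangle\le\mu\mu' .$$

By symmetry $\mu=\mu'$, and then $u_i=u_i'$ on $S$. By (c), there are only finitely many stationary values $\mu$. Let $\Lambda$ consist of these values, of $0$, and of $\lambda_j$ if $j\ge1$. We have proved that

$$\mu^+>\mu\quad\text{or}\quad\mu^+=\mu\in\Lambda \tag{12}$$

for every limit pair with $\mu>\eta$. If $W_k/\eta^k\to\infty$, then (12) holds for every limit pair.

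*Step 3: $\mu_k$ converges if $\limsup\mu_k>\eta$ or $W_k/\eta^k\to\infty$.* Otherwise choose $\xi\notin\Lambda$ strictly between the lower and upper limits, with $\xi>\eta$ in the first case. Infinitely often $\mu_k\ge\xi>\mu_{k+1}$. The resulting limit pair has $\mu\ge\xi\ge\mu^+$, which contradicts (12).

*Step 4: $W_k/\eta^k\to\infty$.* Suppose that this ratio is bounded along a sequence of times $k$. Since $W_{k+1}=O(W_k)$, it is also bounded on the windows $k,\dots,k+\ell$ for each fixed $\ell$. By (a), the set $T$ is eventually constant on each window.

Put $\Phi_k=\eta^{-k}W_k(\mu_k^2-\eta^2)$ and take $c=\eta$ in (10). By (7), every summand on the right is nonnegative. By (9), some index has $\|u_i^k\|\ge\gamma(H_k)=\gamma-o(1)$. This index lies in $T$, because $\|u_i^k\|\le\lambda_1+o(1)$ on $U$. It satisfies $t_i^k=\|u_i^k\|$ and $w_i^k\ge\eta^k$. Hence $\Phi$ increases by at least $(\gamma-\eta)^2-o(1)$ at each step of the window.

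For a sufficiently large fixed $\ell$ we therefore have $\Phi_{k+\ell}\ge1$ eventually, while $W_{k+\ell}/\eta^{k+\ell}$ stays bounded. So $\limsup\mu_k>\eta$, and by Step 3, $\mu_k$ has a limit $\mu>\eta$. By Step 2, every regular subsequence is then stationary or not separated. Thus $W_{k+1}/W_k\to\mu>\eta$ and $W_k/\eta^k\to\infty$, a contradiction.

*Step 5: conclusion.* Step 4 gives (a) for $j+1$, and Step 3 shows that $\mu_k$ has a limit $\lambda_{j+1}$. This limit is positive, since $W_{k+1}\le\mu_kW_k+n\eta^{k+1}=(\mu_k+o(1))W_k$ and $W_k\ge\eta^k$.

If a regular subsequence is not separated, then $I_{j+1}=I_j$ and $\lambda_{j+1}=\lambda_j$. If it is separated, then it is stationary and $I_{j+1}=U\cup S$. In both cases (b) and (c) for $j+1$ follow from Step 2 and the induction hypothesis. ∎

Applied to all data points, Lemma 3 shows that the algorithm cannot stall.

**Theorem 1** *For every data set, every start and every $0<\eta<1$, all limit points of $P^{(k)}$ minimize (2). Moreover, $G_k$ converges to a matrix $G\succeq0$ whose largest eigenvalue $\theta>0$ has multiplicity at least $d+1$. There are vectors with $\|v_i\|\le1$ and $G=\sum_iv_ix_i^{\mathrm T}$ such that every minimizer $P$ satisfies*

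$$GP=\theta P,\qquad v_i=\frac{x_i-Px_i}{\|x_i-Px_i\|}\quad\text{whenever }Px_i\ne x_i. \tag{13}$$

*Proof.* Let $(w,u,\bar P,G,\theta)$ be a limit point of $(w^k,u^k,P^{(k)},G_k,\theta_k)$, and put $Z=\{i:w_i=0\}$. The properties in Lemma 1 pass to the limit. We have $x_i-\bar Px_i=w_iu_i$, and Lemma 2 gives $\|u_i\|=1$ for $i\notin Z$. Hence

$$F(\bar P)=\sum_iw_i=\langle I-\bar P,G\rangle=\operatorname{tr}G-\theta d. \tag{14}$$

We show that $Z$ determines $G$. Take a second limit point, marked by primes, with the same $Z$. By (8) and (14), $\sum_iw_i'\langle u_i',u_i\rangle\ge\sum_iw_i$. Adding the symmetric inequality gives $\sum_i(w_i+w_i')(1-\langle u_i,u_i'\rangle)\le0$. So $u_i=u_i'$ for $i\notin Z$, and $G=G'$ on $K^\perp$, where $K=\operatorname{span}\{x_i:i\in Z\}$.

On $K$ we have $\bar P=I$. Therefore $\dim K\le d$ and $G=\theta I$ on $K$. Since $\theta$ has multiplicity at least $d+1$, it equals $\|G|_{K^\perp}\|$. The same holds for $G'$, so $G=G'$.

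It follows that $G_k$ has finitely many limit points. Since $w^{k+1}-w^k\to0$, it also follows that $G_{k+1}-G_k\to0$. Hence $G_k$ converges.

The weights are bounded, so Lemma 3 gives $\gamma(G)\le1$. This provides the vectors $v_i$. For every feasible $P$, by (8) and (14),

$$F(P)\ge\sum_i\langle v_i,x_i-Px_i\rangle=\langle I-P,G\rangle\ge F(\bar P).$$

Thus $\bar P$ is optimal, and the conditions for equality are (13). Finally, $F(\bar P)>0$ because $\dim\operatorname{span}\chi>d$. So $\theta>0$ by (14). ∎

Applied to the inliers alone, Lemma 3 gives the rate.

**Theorem 2** *Let $L$ and $\rho$ be as in (3) and (4). Then $\Pi_L$ minimizes (2) if and only if $\rho\le1$. If $\rho<1$, it is the only minimizer, and for every start and every $0<\eta<1$,*

$$\lim_{k\to\infty}\big\|P^{(k)}-\Pi_L\big\|^{1/k}=\max\{\rho,\eta\}. \tag{15}$$

*Proof.* Suppose that $\Pi_L$ is a minimizer. By (13), $G\Pi_L=\theta\Pi_L$ and $\sum_{\rm out}v_ix_i^{\mathrm T}=A+B$. The latter gives $G\Pi_\perp=A$. The multiplicity of $\theta$ now forces

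$$G=\|A\|\,\Pi_L+A. \tag{16}$$

Hence $\sum_{\rm in}v_ix_i^{\mathrm T}=H_L$, and $\rho\le1$.

Conversely, suppose that $\rho\le1$. Take vectors attaining (4) for the inliers, and $v_i=\Pi_\perp x_i/\|\Pi_\perp x_i\|$ for the outliers. Then $\sum_iv_ix_i^{\mathrm T}=\|A\|\Pi_L+A$. Since $\operatorname{tr}A=F(\Pi_L)$, inequality (8) yields

$$F(P)\ge F(\Pi_L)+(1-\rho)\sum_{\rm in}\|x_i-Px_i\| \tag{17}$$

for every feasible $P$. So $\Pi_L$ is a minimizer.

The sum in (17) is comparable to $\|P-\Pi_L\|$, with constants depending on the data. Indeed, it is comparable to $\|(I-P)\Pi_L\|$ because the inliers span $L$. The remaining block $\Pi_\perp P\Pi_\perp$ is positive semidefinite, with trace $\operatorname{tr}((I-P)\Pi_L)$.

Now let $\rho<1$. By (17) the minimizer is unique, and by Theorem 1, $P^{(k)}\to\Pi_L$. For each outlier it follows that $u_i^k\to\Pi_\perp x_i/\|\Pi_\perp x_i\|$. With (16), this gives $\sum_{\rm in}u_i^kx_i^{\mathrm T}\to H_L$. Lemma 3 for the inliers shows that $(\sum_{\rm in}w_i^k)^{1/k}\to\max\{\rho,\eta\}$.

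Put $R_k=\sum_{\rm in}\|x_i-P^{(k)}x_i\|$. Then

$$R_k\le\sum_{\rm in}w_i^{k+1}\le R_k+N_{in}\eta^{k+1},\qquad R_k\ge\eta^k\max_{\rm in}\|u_i^k\|\ge(\rho-o(1))\eta^k .$$

Since $H_L\ne0$, we have $\rho>0$. So $R_k$ is comparable to $\sum_{\rm in}w_i^{k+1}$, and (15) follows. ∎

Formula (15) describes the effect of the continuation parameter. All choices $\eta\le\rho$ have the same asymptotic rate, and all larger choices are slower.

## 4. The Phase Transition

In this section we compute $\rho$ for random data. Write $n=N_{in}$, $q=N_{out}$ and $\nu=q+m$. We identify $L$ with $\mathbb R^d$ and regard $H_L$ and $B$ as maps on $L$. Since $\Pi_LB=0$,

$$H_L^{\mathrm T}H_L=\|A\|^2I_d+B^{\mathrm T}B. \tag{18}$$

The letter $C$ denotes absolute constants, and $o_P,O_P$ denote orders in probability.

The first result allows arbitrary outliers and any inlier covariance. Its proof uses the least squares dual certificate familiar from sparse recovery [13].

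**Theorem 3** *Fix any nonempty set of outliers. Let the $n>d$ inliers be independent with law $N(0,\Sigma)$ on $L$, where $\Sigma\succ0$. Put*

$$M=\Sigma^{-1/2}\big(\|A\|^2I_d+B^{\mathrm T}B\big)\Sigma^{-1/2},\qquad r=\min\Big\{\frac{\operatorname{tr}M}{\|M\|},\ n-d\Big\}.$$

*If $r\ge C\log n$, then with probability at least $1-1/n$,*

$$\left|\rho\,\sqrt{\frac{n(n-d)}{\operatorname{tr}M}}-1\right|\le C\sqrt{\frac{\log n}{r}}. \tag{19}$$

*Proof.* Write $x_i=\Sigma^{1/2}z_i$ with $z_i$ standard Gaussian. Set

$$V=\sum_iz_iz_i^{\mathrm T},\qquad y_i=V^{-1}z_i,\qquad v_i=H_L\Sigma^{-1/2}y_i .$$

These $v_i$ solve the equation in (4), and they minimize $\sum_i\|v_i\|^2$ among all solutions. Hence $\min_i\|v_i\|\le\rho\le\max_i\|v_i\|$.

By rotation invariance, $\omega_i=y_i/\|y_i\|$ is uniform on the sphere. We have $\|v_i\|^2=\|y_i\|^2\,\omega_i^{\mathrm T}M\omega_i$, and the second factor has the law of $g^{\mathrm T}Mg/\|g\|^2$ with $g\sim N(0,I_d)$.

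For the first factor, rotate so that $z_i=\|z_i\|e_1$, and let $V_-=V-z_iz_i^{\mathrm T}$. Regress the first coordinate of the other $n-1$ vectors on their remaining coordinates. Let $b$ be the coefficient vector and $X_2$ the residual sum of squares. Then $V_-^{-1}e_1=(1,-b)/X_2$. Standard Wishart theory [14, Section 3.2] gives $X_2\sim\chi^2_{n-d}$ and $\|b\|^2=X_3/X_4$, with $X_3\sim\chi^2_{d-1}$ and $X_4\sim\chi^2_{n-d+1}$. With $X_1=\|z_i\|^2\sim\chi^2_d$, the Sherman–Morrison formula gives

$$\|y_i\|^2=\frac{X_1\,(1+X_3/X_4)}{(X_1+X_2)^2}.$$

Replacing each $X_l$ by its mean gives the value $d/(n(n-d+1))$.

For any $M\succeq0$, the bound $|g^{\mathrm T}Mg-\operatorname{tr}M|\le2\|M\|_F\sqrt t+2\|M\|t$ holds with probability at least $1-2e^{-t}$ [15]. Apply it to $g^{\mathrm T}Mg$, to $\|g\|^2$ and to the $X_l$, with $t$ a large multiple of $\log n$. A union bound gives, for all $i$,

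$$\|v_i\|^2=\Big(1+O\big(\sqrt{\log n/r}\big)\Big)\frac{\operatorname{tr}M}{n(n-d)} .$$

This proves (19). ∎

When $n$ is much larger than $d$, and in particular when $d$ is fixed, we use a different certificate.

**Lemma 4** *Let $\gamma$ be the norm (9) for $n$ independent standard Gaussian vectors $z_i\in\mathbb R^d$, where $n/d\to\infty$. Let $H$ be deterministic injective $D\times d$ matrices such that $\min_c\|H^{\mathrm T}H-cI\|_F=o(\|H\|_F^2)$. Then*

$$\gamma(H)=(1+o_P(1))\frac{\|H\|_F}{n\kappa_d}.$$

*Proof.* Normalize $\|H\|_F=1$. Let $\omega=z/\|z\|$ and $\xi=\sqrt d\,\|H\omega\|$. Then $\mathbb E\xi^2=1$ and

$$\mathbb E(\xi-1)^2\le\mathbb E(\xi^2-1)^2=\frac{2d}{d+2}\Big\|H^{\mathrm T}H-\frac Id\Big\|_F^2\to0 .$$

We have $\mathbb E\|Hz\|\le\kappa_d$ and $\mathbb E\|Hz\|^2=1$. So $\sum_i\|Hz_i\|\le(1+o_P(1))n\kappa_d$. Testing (9) with a multiple of $H$ gives the lower bound.

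For the upper bound take $v_i=Hz_i/(n\kappa_d\|Hz_i\|)$ and $E=H-\sum_iv_iz_i^{\mathrm T}$. A direct calculation gives $n\,\mathbb E[\xi vz^{\mathrm T}]=H$. We bound the mean of $E$ by Bessel's inequality and its variance by independence, and obtain

$$\mathbb E\|E\|_F^2\le\kappa_d^{-2}\big(\mathbb E(\xi-1)^2+d/n\big)\to0 .$$

By symmetrization and contraction, as in the permeance estimate of [1],

$$\mathbb E\sup_{\|y\|=1}\Big|\sum_i|\langle y,z_i\rangle|-n\sqrt{2/\pi}\Big|\le4\sqrt{nd}.$$

With probability tending to one, therefore, $\sum_i|\langle y,z_i\rangle|\ge n\|y\|/2$ for all $y$. Minkowski's inequality, applied to the rows of $Y$, then gives $\sum_i\|Yz_i\|\ge n\|Y\|_F/2$ for all $Y$. By (9), $\gamma(E)\le2\|E\|_F/n$. Finally, $\gamma(H)\le1/(n\kappa_d)+\gamma(E)$. ∎

Next we evaluate (18) for Haystack outliers. Put

$$s=\frac{\sigma_{out}}{\sqrt D},\qquad\theta_0=\frac{s\kappa_m(\sqrt q+\sqrt m)^2}{\sqrt m},\qquad\tau^2=\theta_0^2+s^2q .$$

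**Lemma 5** *If $q\ge1$ and $\nu\to\infty$, then $H_L^{\mathrm T}H_L=cI_d+\Delta$, where $c=(1+o_P(1))\tau^2$ and both $\|\Delta\|_F$ and $|\operatorname{tr}\Delta|$ are $O_P(d\tau^2/\sqrt\nu)$.*

*Proof.* Write the outliers as $s(h_j,g_j)$, with independent standard Gaussian $h_j\in\mathbb R^d$ and $g_j\in\mathbb R^m$. With $\omega_j=g_j/\|g_j\|$,

$$A=s\sum_j\frac{g_jg_j^{\mathrm T}}{\|g_j\|},\qquad B=s\sum_j\omega_jh_j^{\mathrm T}.$$

We take $c=\|A\|^2+s^2q$ and $\Delta=B^{\mathrm T}B-s^2qI_d$. To prove $\|A\|=(1+o_P(1))\theta_0$, we may pass to a subsequence on which $q/m$ has a limit in $[0,\infty]$.

If the limit is finite, then $m\to\infty$ and $\max_j|\,\|g_j\|/\sqrt m-1|=o_P(1)$. The largest singular value of the Gaussian matrix $(g_1,\dots,g_q)$ is $(1+o_P(1))(\sqrt q+\sqrt m)$ [16]. This gives the assertion.

If the limit is infinite, consider $\zeta=m^{1/4}g/\sqrt{\kappa_m\|g\|}$. This vector is isotropic. It is subgaussian with an absolute constant, because $\kappa_m\langle\zeta,e\rangle^2=|\langle g,e\rangle|\,|\langle\sqrt m\,\omega,e\rangle|$. The empirical covariance of $q$ such vectors differs from $I$ by $O_P(\sqrt{m/q})$ in norm [16, Theorem 5.39]. So $\|A\|=(1+o_P(1))sq\kappa_m/\sqrt m$, as required.

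Let $\Gamma$ be the Gram matrix of the $\omega_j$. Given $\Gamma$, every entry of $\Delta$ has mean zero and variance at most $2s^4\operatorname{tr}\Gamma^2$. Also,

$$\mathbb E\operatorname{tr}\Gamma^2=q+\frac{q(q-1)}m\le\frac{q\nu}m,\qquad\tau^2\ge\frac2\pi\cdot\frac{s^2\nu^2}m .$$

Each entry of $\Delta$ thus has second moment at most $C\tau^4/\nu$. Both bounds follow. ∎

A minimizer different from $\Pi_L$ might still round to $L$. The next lemma shows that this is unlikely.

**Lemma 6** *In the Haystack model with $n\ge d$ and $q\ge1$, consider the event that some minimizer $P\ne\Pi_L$ of (2) can be rounded to $L$. Its probability is at most $q^{-1/2}$, and it is zero if $q\le m$.*

*Proof.* Let $P$ be such a minimizer and $Q=I-P$. Then $P$ commutes with $\Pi_L$, its range contains $L$, and $K=\ker Q$ is a proper subspace of $L$. By (13), $\Pi_LG\Pi_\perp=0$, that is,

$$\sum_{\rm out}\frac{(Q\Pi_Lx_i)(\Pi_\perp x_i)^{\mathrm T}}{\|Qx_i\|}=0. \tag{20}$$

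The space $K$ is spanned by inliers. Indeed, let $e\in K$ be orthogonal to all data points in $K$. For $x_i\notin K$ the vector $v_i$ lies in the range of $Q$, so it is orthogonal to $e$. Hence $\theta\|e\|^2=\sum_i\langle e,v_i\rangle\langle x_i,e\rangle=0$.

Almost surely, no proper subspace of $L$ spanned by inliers contains the projection $\Pi_Lx_i$ of an outlier. Thus every term in (20) is nonzero. If $q\le m$, the vectors $\Pi_\perp x_i$ are almost surely linearly independent, and (20) is impossible.

In general, change the signs of the components $\Pi_Lx_i$ of the outliers in all $2^q$ ways. These changes preserve the law of the data. They also preserve $\|x_i-Px_i\|$ for every $P$ commuting with $\Pi_L$.

Suppose that the event occurs for one sign pattern, with minimizer $P$. For any other pattern on which it occurs, the minimum of (2) is attained among matrices commuting with $\Pi_L$, so the same $P$ is again a minimizer. Each such pattern therefore makes a signed sum of the same $q$ nonzero terms (20) vanish. Apply a linear functional that vanishes on none of the terms. By Erdős's form of the Littlewood–Offord inequality [17], there are at most $\binom q{\lfloor q/2\rfloor}\le2^q/\sqrt q$ such patterns. ∎

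**Theorem 4** *Consider any sequence of Haystack models with $N_{out}\ge1$ and*

$$\frac{\min\{N_{in}-d,\ N_{out}+D-d\}}{\log^2(2d)}\to\infty. \tag{21}$$

*Then $\rho/\rho_0\to1$ in probability, where $\rho_0$ is given by (5). Consequently:*

1) *If $\limsup\rho_0<1$, then with probability tending to one, $\Pi_L$ is the unique minimizer of REAPER, and Algorithm 1 converges to it from every start with rate (15) equal to $\max\{(1+o_P(1))\rho_0,\eta\}$.*

2) *If $\liminf\rho_0>1$, then with probability tending to one, no minimizer of REAPER equals $\Pi_L$ or can be rounded to $L$.*

*Proof.* Here $\Sigma=\sigma_{in}^2I_d/d$, and Lemma 5 gives $\|H_L\|_F^2=(1+o_P(1))d\tau^2$. Formula (5) reads

$$\rho_0=\frac{d\,\tau}{\sigma_{in}\kappa_d\sqrt{n(n-d)}} .$$

We condition on the outliers. By passing to subsequences, it suffices to treat two cases.

Suppose that $n/d\to\infty$. By Lemma 5, $H_L$ satisfies the hypothesis of Lemma 4 in probability. Hence

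$$\rho=(1+o_P(1))\frac{\sqrt d}{\sigma_{in}}\cdot\frac{\sqrt d\,\tau}{n\kappa_d}=(1+o_P(1))\rho_0 .$$

Suppose that $n/d$ is bounded. Then (21) implies $d\to\infty$, so $\kappa_d\to1$ and $\log n=O(\log d)$. By Lemma 5 and (21), the matrix $M$ in Theorem 3 satisfies

$$\frac{\|M\|}{\operatorname{tr}M}=O_P\Big(\frac1d+\frac1{\sqrt\nu}\Big)=o_P\Big(\frac1{\log n}\Big),\qquad\operatorname{tr}M=(1+o_P(1))\frac{d^2\tau^2}{\sigma_{in}^2}.$$

Also $(n-d)/\log n\to\infty$. So (19) again gives $\rho=(1+o_P(1))\rho_0$.

Part 1) now follows from Theorem 2. Part 2) follows from Theorem 2 and Lemma 6, because either $q\le m$ or $q\ge\nu/2$, and $\nu\to\infty$. ∎

For example, let $d\to\infty$ and $d/D\to0$, with $N_{in}/d\to\alpha>1$, $N_{out}/D\to\beta$ and fixed variances. Then

$$\rho^2\to\frac{\sigma_{out}^2}{\sigma_{in}^2}\cdot\frac{(1+\sqrt\beta)^4+\beta}{\alpha(\alpha-1)} \tag{22}$$

in probability, and the transition occurs where the right side equals one. Table 1 lists some values of this boundary.

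**Table 1.** The critical number of inliers per subspace dimension for $\sigma_{in}=\sigma_{out}$, evaluated from (22).

| $\beta$ | 0 | 1 | 4 | 25 | 100 |
|---|---|---|---|---|---|
| critical $\alpha$ | 1.62 | 4.65 | 9.73 | 36.85 | 121.91 |

## 5. Conclusion

We have shown that one number $\rho$ decides whether REAPER recovers a linear model and how fast CIRLS reaches it. The algorithm needs no positive limit for its smoothing parameter, and it converges linearly whenever $\rho<1$. In the Haystack model, formula (5) gives both the sharp recovery threshold and the rate. The recovery and rate results concern inliers that lie exactly on the subspace, and the rate is asymptotic in the number of iterations. The rate at $\rho=1$ and the sharp dependence of the error on inlier noise are not determined here.
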